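\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gauss}{\gamma_{m,n}}

\title[Limits of almost norming vertices]{Sharp limits for almost norming vertices on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a degree \(m\geq2\). For a real \(m\)-homogeneous polynomial \(P\) on
\(\R^n\), let \(M(P)\) and \(V(P)\) be the maxima of \(|P|\) on \([-1,1]^n\) and
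on \(\{-1,1\}^n\). Pinasco and Zalduendo proved that, for \(0<\beta<1/2\), the
Bombieri Gaussian measure of \(\{V<(1-n^{-\beta})M\}\) tends to zero as
\(n\to\infty\). We show that, for \(0<\beta<3/4\), this measure is
\[
\exp\bigl(-\Theta(n^{2-4\beta/3})\bigr).
\]
More generally, we find the order of the logarithm of the measure of
\(\{M>(1+t)V\}\) for all \(t\geq Cn^{-3/4}\). We also prove that the vertices
are asymptotically norming for an entire random \(N\)-dimensional subspace if
and only if \(N=o(n^2)\). For \(Cn\leq N\leq cn^m\), the largest value of
\(M/V-1\) on the subspace has, with high probability, the order
\(\min\{(N/n^2)^{3/4},(N/n^2)^{1/2}\}\). Finally, the vertices are not
asymptotically norming for the Gaussian measure defined by the John ellipsoid
of \(M\). The constants \(c,C\) depend only on \(m\).
\end{abstract}

\maketitle

\section{Introduction}

Carando and Zalduendo \cite{CZ} asked how likely a homogeneous polynomial is to
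attain its norm on a given part of the unit sphere, such as the set of vertices
of the cube. For the ball of \(\ell_1^n\), the question was taken up by
P\'erez-Garc\'ia and Villanueva \cite{PV} in degree two, and by Pinasco and
Zalduendo \cite{PZ12} in higher degree. The latter work uses the standard
Gaussian measure \(\gauss\) of the Bombieri norm on the space \(\cP_m(\R^n)\)
of real \(m\)-homogeneous polynomials.

An approximate form of the question on the cube was recently introduced in
\cite{PZ26}. For \(P\neq0\), write
\[
M(P)=\max_{x\in[-1,1]^n}|P(x)|,\qquad
V(P)=\max_{\eps\in\{-1,1\}^n}|P(\eps)|,\qquad
\rho(P)=\frac{M(P)}{V(P)}-1\in[0,\infty].
\]
We call \(\rho(P)\) the \emph{loss} of \(P\). The relative defect \(1-V/M\) of
\cite{PZ26} equals \(\rho/(1+\rho)\). It is proved there that, for fixed \(m\),
the defect is \(O(n^{-1/2})\) in \(\gauss\)-probability, and hence
\begin{equation}\label{eq:PZ}
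\gauss\{P:V(P)<(1-n^{-\beta})M(P)\}\longrightarrow0
\qquad(0<\beta<1/2).
\end{equation}

Some exceptional set is unavoidable, since \(x_1^{m-2}(x_1^2-x_2^2)\) vanishes
at every vertex. We ask how small this set is, how large a random subspace can
be and still avoid it, and whether it remains small for a measure determined by
the norm \(M\) itself. In all that follows, \(m\geq2\) is fixed, \(n\) is large,
and \(c,C\) are positive constants depending only on \(m\).

Our first result (Theorem~\ref{thm:tail}) gives matching lower and upper bounds
for the exceptional set. For all \(t\geq Cn^{-3/4}\),
\begin{equation}\label{eq:I}
-\log\gauss\{\rho>t\}\asymp I_n(t):=
\begin{cases}
n^2t^{4/3},&t\leq1,\\
n^m\log(1+t^2n^{2-m}),&t>1.
\end{cases}
\end{equation}
Thus the measure in \eqref{eq:PZ} is \(\exp(-\Theta(n^{2-4\beta/3}))\) for
every \(0<\beta<3/4\). A fixed loss has probability \(\exp(-\Theta(n^2))\) in
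each degree, although the space has dimension of order \(n^m\).

The second result (Theorem~\ref{thm:sub}) concerns a random \(N\)-dimensional
subspace \(E\), uniformly distributed for the Bombieri inner product. If
\(Cn\leq N\leq cn^m\), then with high probability
\[
\sup_{P\in E\setminus\{0\}}\rho(P)\asymp
\min\left\{\Bigl(\frac N{n^2}\Bigr)^{3/4},\Bigl(\frac N{n^2}\Bigr)^{1/2}\right\}.
\]
So the bound \(O(n^{-1/2})\) of \cite{PZ26} holds simultaneously on a random
subspace of dimension about \(n^{4/3}\), and there it is sharp. The vertices
are asymptotically norming on \(E\) exactly when \(N=o(n^2)\).

The third result (Theorem~\ref{thm:john}) is a counterexample. As is stressed
in \cite{PZ26}, the Bombieri structure comes from the Euclidean geometry of
\(\R^n\). One Euclidean structure that is determined by \(\ell_\infty^n\) alone
is given by the ellipsoid of maximal volume in \(\{P:M(P)\leq1\}\). For its
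Gaussian measure we prove that \(c\leq\rho\leq C\) with probability at least
\(1-e^{-cn}\). The analogue of \eqref{eq:PZ} for this measure is therefore
false.

Several works treat related deviation problems. Up to scaling, a polynomial
with law \(\gauss\) is the pure \(m\)-spin Hamiltonian. The upper deviations of
its maximum over the vertices have speed \(n\), and their rate function is found
in \cite{CGKLM}. For lower deviations of the maximum on the sphere, on the scale
\(n^2\), see \cite{HS}. Each of these results concerns a single maximum, while
\eqref{eq:I} compares two strongly dependent ones. The distribution of another
ratio of polynomial norms, in growing degree, is studied in \cite{PT}.

The exponent \(4/3\) comes from the dimension \(k\) of the face on which the
norm is attained. The Hessian along that face is semidefinite. For a typical
polynomial and \(k\geq C\sqrt n\), this can only be arranged by a perturbation
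of Bombieri norm at least \(ck\). A perturbation of norm about \(k\) costs
\(e^{-\Theta(k^2)}\) in measure and, for \(k\leq cn\), produces a loss of at
most \(C(k/n)^{3/2}\). For the lower bounds we construct a perturbation that
achieves this loss. It lifts the centre of one \(k\)-dimensional face above all
the vertices. Singling out the face costs \(e^{-O(n)}\), which explains the
restriction \(t\geq Cn^{-3/4}\). We make no claim about smaller losses or about
exact attainment at a vertex.

Some of these ideas have earlier sources. The cost \(e^{-\Theta(k^2)}\) of
semidefiniteness is well known for Gaussian matrices \cite{DM}. Optimality
conditions have been used to bound the support of the solution of a random
quadratic program on the simplex; see \cite{CP}. The scale \(k^{3/2}/\sqrt n\)
for the interaction of \(k\) spins underlies the stability arguments of spin
glass physics \cite{PP}. The passage to subspaces uses an argument of
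Schechtman \cite{Sch}.

Section 2 fixes the notation and lists the tools. Section 3 bounds the loss of
any polynomial close to a certain set of regular polynomials, and Section 4
shows that this set is large. Section 5 contains the construction behind the
lower bounds. Section 6 analyses the John ellipsoid. The three theorems and
their corollaries are stated and proved in Section 7.

\section{Preliminaries}

The constants \(c,C\) may change from line to line, and \(a\asymp b\) means
\(ca\leq b\leq Ca\). We always assume that \(n\) exceeds a constant depending on
\(m\). Put
\[
d=\dim\cP_m(\R^n)\leq n^m,\qquad D=\binom nm,\qquad
\psi(s)=\min\{s^{3/2},s\}.
\]
Note that \(\psi(as)\geq a\psi(s)\) for \(a\geq1\), and \(\psi(as)\leq a\psi(s)\)
for \(a\leq1\). We write \(|v|\) for the Euclidean norm of a vector,
\(\norm H_2\) for the Hilbert--Schmidt norm of a matrix, and
\(x_S=\prod_{i\in S}x_i\).

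The Bombieri norm \cite{BBEM} of \(P=\sum_{|\alpha|=m}a_\alpha x^\alpha\) is
defined by \(\norm P_B^2=\sum a_\alpha^2\,\alpha!/m!\). It is the
Hilbert--Schmidt norm of the symmetric \(m\)-linear form \(\check P\) of \(P\).
Hence it is invariant under orthogonal changes of variables, and
\begin{equation}\label{eq:B}
|\check P(v_1,\dots,v_m)|\leq\norm P_B|v_1|\cdots|v_m|,
\qquad
\norm{PQ}_B\leq\norm P_B\norm Q_B.
\end{equation}
Distances between polynomials, and norms of linear functionals, refer to this
norm unless stated otherwise. The letter \(G\) denotes a polynomial with law
\(\gauss\). Its coefficients are independent centered Gaussian variables with
variances \(m!/\alpha!\). For a subspace \(X\), we denote its standard Gaussian
measure by \(\gamma_X\). Under \(\gamma_X\), a linear functional \(L\) has
variance at most \(\norm L^2\).

We use the following facts about a standard Gaussian vector \(g\) with law
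\(\gamma\); see \cite{LT,Ver}.
\begin{itemize}
\item If \(f\) is \(1\)-Lipschitz, then \(\Var f(g)\leq1\) and
\(\Prob(f(g)>\E f(g)+s)\leq e^{-s^2/2}\) for \(s>0\).
\item If \(\gamma(\Omega)\geq1/2\), then
\(\Prob(\dist(g,\Omega)>s)\leq e^{-s^2/2}\) for \(s>0\).
\item The measure of a finite intersection of symmetric slabs is at least the
product of their measures (\v Sid\'ak's inequality \cite{Sid}).
\item If \(Y_1,\dots,Y_p\) are centered, jointly Gaussian, and
\(\E(Y_i-Y_j)^2\geq a^2\) for \(i\neq j\), then
\(\E\max_iY_i\geq ca\sqrt{\log p}\) (Sudakov's minoration).
\end{itemize}
Also, if \(K=-K\subset\cP_m(\R^n)\) is a Borel set, \(W\in\cP_m(\R^n)\) and
\(0<\delta\leq1\), then Jensen's inequality and a change of variables give
\begin{equation}\label{eq:shift}
\gauss(\delta K+W)\geq e^{-\norm W_B^2/2}\,\gauss(\delta K)
\geq e^{-\norm W_B^2/2}\,\delta^d\,\gauss(K).
\end{equation}

The Bohnenblust--Hille inequality on the Boolean cube \cite{Blei,DMP} states
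that the Walsh coefficients of a function \(f:\{-1,1\}^n\to\R\) of degree at
most \(m\) have \(\ell_{2m/(m+1)}\)-norm at most \(C\max|f|\). The Walsh
coefficients of order \(m\) of \(P\in\cP_m(\R^n)\) are its square-free
coefficients \(a_S(P)\). By H\"older's inequality,
\begin{equation}\label{eq:BH}
V(P)\geq c\,n^{-(m-1)/2}\sum_{|S|=m}|a_S(P)|.
\end{equation}

We close with two standard lemmas. Let \(\Gamma\) be the set of the
\((4m^2+1)^n\) points of the cube whose coordinates are multiples of
\(1/(2m^2)\).

\begin{lemma}\label{lem:grid}
Let \(f\) be a polynomial of degree at most \(m\), and let \(\mathcal F\) be a
closed face of the cube, possibly the cube itself. Then
\(\max_{\mathcal F}|f|\leq2\max_{\mathcal F\cap\Gamma}|f|\).
\end{lemma}

\begin{proof}
Let \(x\) maximize \(|f|\) on \(\mathcal F\), and let \(\delta=1/(4m^2)\). The
cube \((1-\delta)x+\delta\mathcal F\) has side \(2\delta\), so it contains a
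point \(y=(1-\delta)x+\delta x'\) of \(\Gamma\), with \(x'\in\mathcal F\).
Markov's inequality for polynomials, applied on the segment \([x,x']\), gives
\(|f(y)-f(x)|\leq2m^2\delta|f(x)|=|f(x)|/2\).
\end{proof}

\begin{lemma}\label{lem:sch}
Let \(G_1,\dots,G_N\) be independent copies of \(G\), and write
\(G_a=\sum a_jG_j\). If \(f\) is \(1\)-Lipschitz on \(\cP_m(\R^n)\), then with
probability at least \(1-e^{-N}\),
\[
\sup_{|a|=1}f(G_a)\leq\E f(G)+C\sqrt N.
\]
\end{lemma}

\begin{proof}
We follow \cite{Sch}. For distinct unit vectors \(a,b\), the polynomials
\(G_{a+b}\) and \(G_{a-b}\) are independent. Given the first, \(f(G_a)-f(G_b)\)
is an odd, \(|a-b|\)-Lipschitz function of the standard Gaussian vector
\(G_{a-b}/|a-b|\). Thus \(a\mapsto f(G_a)\) has subgaussian increments for the
Euclidean metric. Dudley's inequality \cite{Ver} bounds the expected supremum
by \(\E f(G)+C\sqrt N\). The supremum is \(1\)-Lipschitz in \((G_1,\dots,G_N)\),
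and concentration finishes the proof.
\end{proof}

\section{A deterministic reduction}

For \(x\in[-1,1]^n\), let \(F(x)=\{i:|x_i|<1\}\). Its cardinality is the
dimension of the smallest face containing \(x\). Let \(\widetilde P\) be obtained
from \(P\) by reducing all exponents modulo \(2\), and set
\[
L_x(P)=P(x)-\widetilde P(x).
\]

\begin{lemma}\label{lem:round}
For \(x\in[-1,1]^n\) and \(P\in\cP_m(\R^n)\),
\[
|P(x)|\leq V(P)+|L_x(P)|,
\qquad
\norm{L_x}\leq C|F(x)|^{1/2}n^{(m-2)/2}.
\]
\end{lemma}

\begin{proof}
The polynomial \(\widetilde P\) is affine in each variable and agrees with
\(P\) at the vertices, so \(|\widetilde P(x)|\leq V(P)\). The functional \(L_x\)
annihilates the monomial with exponent \(\alpha\) unless \(\alpha_i\geq2\) for
some \(i\in F(x)\). There are at most \(|F(x)|n^{m-2}\) such exponents, and each
contributes at most \(4\,m!\) to \(\norm{L_x}^2\).
\end{proof}

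For \(F\subset\{1,\dots,n\}\) and a unit vector \(\theta\in\R^n\), put
\[
H_F(P,\theta)=\bigl(\check P(e_i,e_j,\theta,\dots,\theta)\bigr)_{i,j\in F}.
\]
Contracting a tensor with a unit vector does not increase its Hilbert--Schmidt
norm, so \(\norm{H_F(P,\theta)}_2\leq\norm P_B\). For a symmetric matrix \(H\)
with positive and negative parts \(H_\pm\), the numbers \(\norm{H_\pm}_2\) are
the distances from \(H\) to the two semidefinite cones. Let \(\Delta(H)\) be the
smaller one.

Let \(A\) be a constant depending only on \(m\), to be chosen in
Proposition~\ref{prop:reg}. We call \(P\) \emph{regular} if
\begin{enumerate}
\item[(R1)] \(\sum_{|S|=m}|a_S(P)|\geq D/2\);
\item[(R2)] \(|L_x(P)|\leq A|F(x)|^{1/2}n^{(m-1)/2}\) for all \(x\in[-1,1]^n\);
\item[(R3)] \(\Delta(H_F(P,\theta))\geq|F|/(8m)\) whenever \(|\theta|=1\) and
\(|F|\geq A\sqrt n\).
\end{enumerate}
The regular polynomials form a closed set \(\Omega\).

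\begin{proposition}\label{prop:det}
There is \(c_0=c_0(m)>0\) with the following property. Suppose that
\(\sqrt n\leq r\leq c_0n^{m/2}\) and \(\dist(P,\Omega)\leq r\). Let \(x\) be a
point of the cube with \(|P(x)|=M(P)\), and let \(k=|F(x)|\). Then
\[
k\leq Cr,\qquad \rho(P)\leq C\sqrt k\,r\,n^{-3/2}.
\]
In particular, \(\rho(P)\leq C\psi(r/n)\).
\end{proposition}

\begin{proof}
Choose \(P_0\in\Omega\) with \(\norm{P-P_0}_B\leq r\). By the Cauchy--Schwarz
inequality,
\[
\sum_{|S|=m}|a_S(P-P_0)|\leq\sqrt{m!D}\,r\leq D/4
\]
if \(c_0\) is small. Hence (R1) and \eqref{eq:BH} give
\(V(P)\geq cn^{(m+1)/2}\). In particular, \(x\neq0\).

Put \(\theta=x/|x|\) and \(F=F(x)\). As a function of the variables in \(F\),
the polynomial \(P\) has an interior extremum at \(x\). Its Hessian in these
variables is a positive multiple of \(H_F(P,\theta)\), so this matrix is
semidefinite. Therefore \(\Delta(H_F(P_0,\theta))\leq r\), and (R3) yields
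\[
k\leq\max\{A\sqrt n,8mr\}\leq Cr.
\]
By Lemma~\ref{lem:round} and (R2),
\[
M(P)-V(P)\leq|L_x(P_0)|+r\norm{L_x}\leq C\sqrt k\,r\,n^{(m-2)/2}.
\]
Dividing by \(V(P)\) proves the second estimate. The last assertion follows from
\(k\leq\min\{Cr,n\}\).
\end{proof}

\section{The size of the regular set}

The main point is (R3). Its probability of failure for one pair \((F,\theta)\)
is at most \(2e^{-c|F|^2}\), which is small enough for a union bound over
\(e^{Cn}\) pairs.

\begin{proposition}\label{prop:reg}
If \(A=A(m)\) is large enough, then \(\gauss(\Omega)\geq1/2\) for all large
\(n\). Consequently,
\begin{equation}\label{eq:iso}
\Prob(\dist(G,\Omega)>r)\leq e^{-r^2/2}\qquad(r>0).
\end{equation}
\end{proposition}

\begin{proof}
We show that each condition holds with probability tending to one. For (R1)
this is the law of large numbers, since \(\E|a_S(G)|=\sqrt{2m!/\pi}>1\).

A union bound shows that, with probability at least \(1-e^{-n}\), we have
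\(|L_y(G)|\leq C\sqrt n\,\norm{L_y}\) for all \(y\in\Gamma\). Given \(x\), apply
Lemma~\ref{lem:grid} to \(G-\widetilde G\) on the smallest face containing
\(x\). Every point \(y\) of this face satisfies \(F(y)\subset F(x)\), so
Lemma~\ref{lem:round} gives (R2).

For (R3), fix \(F\) with \(k=|F|\geq A\sqrt n\) and a unit vector \(\theta\), and
let \(H=H_F(G,\theta)\). Choose orthonormal vectors \(u_1,\dots,u_{k-1}\)
supported in \(F\) and orthogonal to \(\theta\). By orthogonal invariance, the
variance of \(\check G(u_i,u_j,\theta,\dots,\theta)\) can be computed as if
these were coordinate vectors. It is therefore at least \((m-2)!/m!\geq m^{-2}\).
Since \(H\) and \(-H\) have the same law,
\[
\E\norm{H_\pm}_2^2=\tfrac12\E\norm H_2^2\geq\frac{(k-1)^2}{2m^2}.
\]
The quantities \(\norm{H_\pm}_2\) are \(1\)-Lipschitz in \(G\). Their variances
are at most one, so their means are at least \(k/(2m)\) for large \(n\). Hence
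\begin{equation}\label{eq:one}
\Prob\Bigl(\Delta(H_F(G,\theta))<\frac k{4m}\Bigr)\leq2e^{-k^2/(32m^2)}.
\end{equation}
If \(m=2\), the matrix does not depend on \(\theta\), and a union bound over
\(F\) suffices.

Let \(m\geq3\). For unit vectors \(v_3,\dots,v_m\), put
\[
B_F(v_3,\dots,v_m)=\bigl(\check G(e_i,e_j,v_3,\dots,v_m)\bigr)_{i,j\in F}.
\]
The Hilbert--Schmidt norm of this matrix is \(1\)-Lipschitz in \(G\), and its
mean is at most \(k\). Thus
\begin{equation}\label{eq:two}
\Prob\bigl(\norm{B_F(v_3,\dots,v_m)}_2>2k\bigr)\leq e^{-k^2/2}.
\end{equation}
Take \(\delta=1/(32m^2)\) and a \(\delta\)-net \(\mathcal N\) of the unit sphere
with at most \((3/\delta)^n\) points. If \(A\) is large, then with probability
at least \(1-e^{-n}\) none of the events in \eqref{eq:one} and \eqref{eq:two}
occurs for \(|F|\geq A\sqrt n\) and \(\theta,v_3,\dots,v_m\in\mathcal N\).

Suppose that this is so, and let \(b\) be the supremum of \(\norm{B_F}_2\) over
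all unit vectors. Replacing the arguments one at a time by points of
\(\mathcal N\) gives \(b\leq2k+m\delta b\), whence \(b\leq4k\). Moving \(\theta\)
to a nearest point of \(\mathcal N\) therefore changes \(H_F(G,\theta)\) by at
most \(m\delta b\leq k/(8m)\). Since \(\Delta\) is \(1\)-Lipschitz, (R3) follows.
\end{proof}

\section{Polynomials with a large loss}

We now show that the function \(\psi\) in Proposition~\ref{prop:det} has the
right order. Let \(k\) be an integer with \(\sqrt n\leq k\leq n/3\), and set
\[
\omega=n^{(m-1)/2},\qquad u=\frac{k^{3/2}}{\sqrt n}\leq\frac n5,\qquad
z=(\underbrace{0,\dots,0}_k,1,\dots,1).
\]
For a vertex \(\eps\), let \(s(\eps)=\#\{j>k:\eps_j=-1\}\), and consider the
Taylor remainder
\[
T_\eps(P)=P(\eps)-P(z)-\langle\nabla P(z),\eps-z\rangle.
\]
Given a constant \(B\), let \(K_k\) be the symmetric set of all \(P\) such that
\begin{gather}
|\partial_iP(z)|\leq\omega\sqrt{k/n}\quad(i\leq k),\qquad
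|\partial_jP(z)|\leq\omega\quad(j>k),\label{eq:K1}\\
|T_\eps(P)|\leq B\omega\,(u+s(\eps))\quad(\eps\in\{-1,1\}^n).\label{eq:K2}
\end{gather}
Let \(X_k=\{P:\nabla P(z)\in\R z\}\), a subspace of codimension at most \(n\).

\begin{lemma}\label{lem:K}
If \(B=B(m)\) is large enough, then
\[
\gauss(K_k)\geq e^{-Cn},\qquad \gamma_{X_k}(K_k)\geq1-2e^{-\sqrt n}.
\]
\end{lemma}

\begin{proof}
For \(0\leq s\leq n-k\), put \(h_s=k+n^{1/3}s^{2/3}\geq k+s\). Since
\(\log(en/s)\leq3(n/s)^{1/3}\) for \(s\geq1\), the number of vertices with
\(s(\eps)=s\) is
\[
2^k\binom{n-k}s\leq e^{3h_s}.
\]
For such a vertex, \(|\eps-z|^2=k+4s\). Taylor's formula and \eqref{eq:B} give
\(\norm{T_\eps}\leq C\omega h_s/\sqrt n\). Moreover,
\(h_s^{3/2}/\sqrt n\leq\sqrt2\,(u+s)\). We can therefore choose \(B\), depending
only on \(m\), so that
\[
4\sqrt{h_s}\,\norm{T_\eps}\leq B\omega(u+s).
\]
For the standard Gaussian measure of any subspace, the failure probabilities of
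the conditions \eqref{eq:K2} then add up to at most
\[
\sum_s2e^{3h_s-8h_s}\leq2(n+1)e^{-5k}\leq e^{-\sqrt n}.
\]

Each \(\partial_iG(z)\) has standard deviation at most \(m\omega\).
\v Sid\'ak's inequality now gives
\[
\gauss(K_k)\geq c^n(k/n)^{k/2}\bigl(1-e^{-\sqrt n}\bigr)\geq e^{-Cn}.
\]
On \(X_k\), Euler's identity gives \(\nabla P(z)=mP(z)z/(n-k)\). Thus
\eqref{eq:K1} holds as soon as \(|P(z)|\leq(n-k)\omega/m\). Since \(P(z)\) has
standard deviation at most \(\omega\sqrt n\), this fails with
\(\gamma_{X_k}\)-probability at most \(2e^{-cn}\).
\end{proof}

Fix this value of \(B\). The perturbation is
\[
W_k(x)=\omega\,q(x)^{m-2}\Bigl(n\,q(x)^2-\frac uk\sum_{i\leq k}x_i^2\Bigr),
\qquad
q(x)=\frac1{n-k}\sum_{j>k}x_j.
\]
The first term singles out the face with centre \(z\), together with its
opposite. The second lowers the vertices of that face. Since
\(\norm q_B=(n-k)^{-1/2}\), we obtain from \eqref{eq:B} that
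\begin{equation}\label{eq:W}
\norm{W_k}_B\leq C\sqrt n\Bigl(1+\frac u{\sqrt k}\Bigr)\leq Ck.
\end{equation}

\begin{lemma}\label{lem:spike}
If \(P\in K_k\) and \(\mu\geq10(B+2)\), then
\(\rho(P+\mu W_k)\geq\frac12(k/n)^{3/2}\).
\end{lemma}

\begin{proof}
Put \(p=P/(\mu\omega)\), \(\tau=W_k/\omega\) and \(f=p+\tau\). Euler's identity
and \eqref{eq:K1} give \(|P(z)|\leq n\omega\). For a vertex \(\eps\) with
\(s=s(\eps)\), condition \eqref{eq:K1} also gives
\(|\langle\nabla P(z),\eps-z\rangle|\leq\omega(u+2s)\). Together with
\eqref{eq:K2}, this shows that
\[
|p(z)|\leq\frac n{10},\qquad|p(\eps)-p(z)|\leq\frac{u+s}{10}.
\]
As \(\tau(z)=n\), we have \(0.9n\leq f(z)\leq1.1n\).

Since \(|f(-\eps)|=|f(\eps)|\), it is enough to consider vertices for which
\(q=q(\eps)=1-2s/(n-k)\) lies in \([0,1]\). For these, \(s\leq n/2\) and
\(\tau(\eps)=q^{m-2}(nq^2-u)\). Hence
\[
-u\leq\tau(\eps)\leq q^m(n-u)\leq q(n-u)\leq n-u-s.
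\]
It follows that \(f(\eps)\leq f(z)-0.9u\), and that
\[
-f(\eps)\leq u+\frac n{10}+\frac{u+s}{10}\leq0.4n\leq f(z)-0.9u.
\]
Thus \(V(f)\leq f(z)-0.9u\), while \(M(f)\geq f(z)\). We conclude that
\(\rho(f)\geq0.9u/(1.1n)\geq u/(2n)\).
\end{proof}

For losses larger than a constant we use a perturbation that vanishes at the
vertices. The next statement covers both cases.

\begin{proposition}\label{prop:low}
For every \(r\geq C\sqrt n\) there are a closed symmetric set \(K\), a subspace
\(X\) of codimension at most \(n\), and a polynomial \(W\in X\) with
\(\norm W_B=1\), such that
\[
\gauss(K)\geq e^{-Cn},\qquad\gamma_X(K)\geq1-2e^{-\sqrt n},
\]
and
\[
\rho(P+\lambda W)\geq c\,\psi(r/n)\qquad(P\in K,\ \lambda\geq r).
\]
\end{proposition}

\begin{proof}
Suppose first that \(r\geq C_1n\), with \(C_1=C_1(m)\) large. Take
\(k=\lfloor n/3\rfloor\) and
\[
U(x)=q(x)^{m-2}\sum_{i\leq k}(x_{k+i}^2-x_i^2).
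\]
Then \(V(U)=0\), \(U(z)=k\) and \(\norm U_B\leq Cn^{(3-m)/2}\). So
\(W=U/\norm U_B\) satisfies \(W(z)\geq c\omega\). Let \(X\) be the whole space,
and let
\[
K=\{P:V(P)\leq2n\omega,\ |P(z)|\leq2n\omega\}.
\]
The complement of \(K\) has measure at most \(2(2^n+1)e^{-2n}\). For \(P\in K\)
and \(\lambda\geq r\), we have \(V(P+\lambda W)\leq2n\omega\) and
\(M(P+\lambda W)\geq(cr-2n)\omega\). If \(C_1\) is large, the loss is therefore
at least a constant multiple of \(r/n\).

Now let \(r<C_1n\). By \eqref{eq:W} there is \(C_2=C_2(m)\) such that
\(10(B+2)\norm{W_k}_B\leq C_2k\) whenever \(\sqrt n\leq k\leq n/3\). Enlarge
\(C_2\) so that \(C_2\geq3C_1\), and take \(k=\lfloor r/C_2\rfloor\). If
\(r\geq2C_2\sqrt n\), then \(\sqrt n\leq k\leq n/3\) and \(k\asymp r\).
Lemmas~\ref{lem:K} and~\ref{lem:spike} give the assertion with \(K=K_k\),
\(X=X_k\) and \(W=W_k/\norm{W_k}_B\).
\end{proof}

\section{The John ellipsoid}

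The unit ball of \(M\) contains a unique ellipsoid of maximal volume, its John
ellipsoid \cite{John}. Let \(J\) be a standard Gaussian vector for the Euclidean
norm having this ellipsoid as its unit ball. In this section we identify
polynomials with their coefficient vectors in \(\R^d\), and \(\Sigma\) denotes
the covariance matrix of \(J\).

Call a covariance matrix \emph{admissible} if the corresponding random
polynomial has variance at most one at every point of the cube. This says
exactly that the associated ellipsoid lies in \(\{M\leq1\}\). Thus \(\Sigma\)
maximizes the determinant on the convex set of admissible matrices.
Differentiating \(\log\det((1-t)\Sigma+t\Sigma')\) at \(t=0\), as in the theory
of optimal designs \cite{KW}, we get
\begin{equation}\label{eq:KW}
\tr(\Sigma^{-1}\Sigma')\leq d\qquad\text{for every admissible }\Sigma'.
\end{equation}
This inequality lets us estimate the relevant part of \(\Sigma\) without
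computing it. For \(|T|=m-2\), let \(\mu_T(x)\) be the average of \(x_i^2\) over
\(i\notin T\).

\begin{lemma}\label{lem:john}
In distribution, \(J=Q+R+Z\) with independent centered Gaussian summands, where
\[
Q(x)=\sqrt v\sum_{|S|=m}g_Sx_S,\qquad
R(x)=\sqrt w\sum_{|T|=m-2}x_T\sum_{i\notin T}g_{T,i}\bigl(x_i^2-\mu_T(x)\bigr),
\]
and the \(g_S,g_{T,i}\) are independent standard Gaussian variables. Moreover,
\[
\frac1d\leq v\leq\frac1D,\qquad w\geq cn^{1-m},\qquad
\Var Z(\eps)\leq\frac Cn\quad(\eps\in\{-1,1\}^n).
\]
\end{lemma}

\begin{proof}
Let \(U_1\) be the span of the square-free monomials. Let \(U_2\) be the span of
the polynomials \(x_T(x_i^2-x_j^2)\) with \(|T|=m-2\) and \(i,j\notin T\). Let
\(U_3\) be the orthogonal complement of \(U_1\oplus U_2\) in \(\R^d\). Then
\[
\dim U_1=D,\qquad
D_2:=\dim U_2=\binom n{m-2}(n-m+1)\geq cn^{m-1},\qquad d-D\leq n^{m-1}.
\]

By uniqueness, \(\Sigma\) commutes with permutations and sign changes of the
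variables. The sign changes show that two coefficients of \(J\) are uncorrelated
unless their exponents agree modulo \(2\). A square-free monomial is alone in
its class, so \(\Sigma\) acts on \(U_1\) as a scalar \(v\). For \(|T|=m-2\), the
monomials \(x_Tx_l^2\), \(1\leq l\leq n\), form one class. In their span, the
transposition of \(i,j\notin T\) has a one-dimensional \((-1)\)-eigenspace,
spanned by \(x_T(x_i^2-x_j^2)\). This vector is therefore an eigenvector of
\(\Sigma\). By permutation invariance, its eigenvalue \(w\) does not depend on
\(T,i,j\). The projections of \(J\) onto \(U_1,U_2,U_3\) are thus independent,
and the first two have the stated form.

Let \(\Sigma'\) act as \(1/D\) on \(U_1\), as \(n^{1-m}\) on \(U_2\), and as zero
on \(U_3\). The corresponding variance at a point \(x\) of the cube is
\[
\frac1D\sum_{|S|=m}x_S^2+n^{1-m}\sum_{|T|=m-2}x_T^2
\sum_{i\notin T}\bigl(x_i^2-\mu_T(x)\bigr)^2
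\leq\frac1n\sum_ix_i^2+\frac1n\sum_i(1-x_i^2)^2\leq1.
\]
Here we used that \(x_S^2\leq\frac1m\sum_{i\in S}x_i^2\), and that the inner sum
does not decrease when \(\mu_T(x)\) is replaced by \(1\). So \(\Sigma'\) is
admissible, and \eqref{eq:KW} reads
\[
\frac1v+\frac{D_2\,n^{1-m}}w\leq d.
\]
At a vertex, admissibility of \(\Sigma\) gives \(Dv+\Var Z(\eps)\leq1\). Hence
\(D\leq1/v\leq d\), and then
\[
w\geq\frac{D_2\,n^{1-m}}{d-D}\geq cn^{1-m},\qquad
\Var Z(\eps)\leq1-\frac Dd\leq\frac Cn.\qedhere
\]
\end{proof}

Thus \(w/v\geq cn\), whereas under \(\gauss\) all coefficients have comparable
variances. The summand \(R\) vanishes at the vertices, and we now show that it
is large enough to increase the norm.

\begin{proposition}\label{prop:john}
We have
\[
\E V(J)\geq c\sqrt n,\qquad \E M(J)\leq C\sqrt n,\qquad
\E M(J)-\E V(J)\geq c\sqrt n.
\]
\end{proposition}

\begin{proof}
The first estimate follows from \eqref{eq:BH} and \(v\geq1/d\). The second
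follows from Lemma~\ref{lem:grid} and a union bound, since \(\Var J(x)\leq1\).
Union bounds over the vertices give \(\E V(Q)\leq C\sqrt n\) and
\(\E V(Z)\leq C\). Since \(V(R)=0\),
\begin{equation}\label{eq:VJ}
\E V(J)\leq\E V(Q)+C.
\end{equation}

Let \(\Lambda\) be the maximum over the cube of the operator norm of
\(\nabla^2Q\). On unit vectors, \(\check Q\) has variance at most \(v\). As in
the proof of Proposition~\ref{prop:reg}, the supremum of \(|\check Q|\) over
unit vectors is at most twice its maximum on \(\mathcal N^m\). Consequently,
\[
\E\Lambda\leq Cn^{(m-2)/2}\sqrt{nv}\leq Cn^{-1/2}.
\]

Condition on \(Q\), and choose a vertex \(\eps\) and a sign \(\sigma\) with
\(\sigma Q(\eps)=V(Q)\). Put \(\ell_i=\sigma\eps_i\partial_iQ(\eps)\). Changing
the sign of \(\eps_i\) changes \(\sigma Q\) by \(-2\ell_i\), so \(\ell_i\geq0\).
Also, \(\sum_i\ell_i=mV(Q)\). Hence there is a set \(I\) of at least \(n/2\)
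indices on which \(\ell_i\leq2mV(Q)/n\).

Let \(0<\delta\leq1/16\) and \(k=2\lfloor\delta n/2\rfloor\). For \(F\subset I\)
with \(|F|=k\), let \(\eps^F\) be obtained from \(\eps\) by replacing the
coordinates in \(F\) by zero. By Taylor's formula,
\begin{equation}\label{eq:cost}
\sigma Q(\eps^F)\geq V(Q)-k\Bigl(\frac{2mV(Q)}n+\Lambda\Bigr).
\end{equation}
A uniformly random \(k\)-subset of \(I\) meets a given one in at least \(k/2\)
points with probability at most \(2^k(k/|I|)^{k/2}\leq(8\delta)^{k/2}\). A
maximal family \(\mathcal A\) of \(k\)-subsets of \(I\) with pairwise
intersections smaller than \(k/2\) therefore has at least \((8\delta)^{-k/2}\)
members.

Let \(F,F'\in\mathcal A\) be distinct. If \(T\) is disjoint from \(F\cup F'\),
then \(x_T\) takes the same value \(\pm1\) at \(\eps^F\) and \(\eps^{F'}\), and
\(\mu_T(\eps^F)=\mu_T(\eps^{F'})\). Keeping only these sets \(T\), we find
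\[
\E\bigl[(R(\eps^F)-R(\eps^{F'}))^2\,\big|\,Q\bigr]
\geq w\binom{n-2k}{m-2}|F\triangle F'|\geq\frac{ck}n.
\]
Sudakov's minoration gives
\[
\E\Bigl[\max_{F\in\mathcal A}\sigma R(\eps^F)\,\Big|\,Q\Bigr]
\geq\frac{ck}{\sqrt n}\sqrt{\log\frac1{8\delta}}.
\]
We combine this with \eqref{eq:cost}, and remove \(Z\) by Jensen's inequality:
\[
\E M(J)\geq\E M(Q+R)\geq\E V(Q)
+\frac k{\sqrt n}\Bigl(c\sqrt{\log\frac1{8\delta}}-C\Bigr).
\]
Here \(c\) and \(C\) do not depend on \(\delta\). Fix \(\delta=\delta(m)\) so
that the last bracket is at least one, and compare with \eqref{eq:VJ}.
\end{proof}

\section{Proof of the main results}

We begin with the size of the exceptional set. Recall the function \(I_n\) from
\eqref{eq:I}.

\begin{theorem}\label{thm:tail}
For each \(m\geq2\) there are \(c,C>0\) such that, for all \(n\geq C\) and
\(t\geq Cn^{-3/4}\),
\[
e^{-CI_n(t)}\leq\gauss\{P:M(P)>(1+t)V(P)\}\leq e^{-cI_n(t)}.
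\]
\end{theorem}

\begin{proof}
Put \(r=n\max\{t^{2/3},t\}\) and \(b=rn^{-m/2}\). Then
\[
\psi(r/n)=t,\qquad I_n(t)\asymp n^m\log(1+b^2)\leq r^2.
\]
By choosing the constant in the hypothesis on \(t\), we may assume that
\(r/\sqrt n\) exceeds any prescribed constant depending on \(m\). In particular,
\(n\leq CI_n(t)\).

For the lower bound, apply Proposition~\ref{prop:low} with \(ar\) in place of
\(r\), where \(a=a(m)\) is so large that the resulting loss exceeds \(t\). The
loss is invariant under scaling, so \(\delta K+\delta arW\subset\{\rho>t\}\) for
all \(\delta>0\). Take \(\delta=(1+b^2)^{-1/2}\). By \eqref{eq:shift},
\[
-\log\gauss\{\rho>t\}
\leq\frac{a^2n^m}2\,\frac{b^2}{1+b^2}+\frac d2\log(1+b^2)+Cn
\leq CI_n(t).
\]

For the upper bound, suppose first that \(b\geq b_0\), where
\(b_0=b_0(m)\geq4\) is large. Then \(t=r/n\). By Lemma~\ref{lem:round},
\(M(G)-V(G)\leq Cn^{(m-1)/2}\norm G_B\). In view of \eqref{eq:BH}, the event
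\(\rho(G)>t\) implies
\[
\sum_{|S|=m}|a_S(G)|\leq Cb^{-1}n^{m/2}\norm G_B.
\]
So either \(\norm G_B>b^{1/2}n^{m/2}\), or
\(\sum|a_S(G)|\leq Cb^{-1/2}n^m\). The first event has probability at most
\(e^{-bn^m/8}\), because \(\E\norm G_B\leq n^{m/2}\). The vector
\((a_S(G))\in\R^D\) has density at most one, so for large \(b_0\) the second
event has probability at most
\[
\frac{(2Cb^{-1/2}n^m)^D}{D!}\leq b^{-D/4}.
\]
The sum of these two bounds is at most \(e^{-cI_n(t)}\).

Finally, let \(b<b_0\). Apply Proposition~\ref{prop:det} with \(a'r\) in place
of \(r\), where \(a'=a'(m)\) is so small that \(a'b_0\leq c_0\) and the
resulting bound for the loss is at most \(t\). By \eqref{eq:iso},
\[
\gauss\{\rho>t\}\leq\Prob(\dist(G,\Omega)>a'r)\leq e^{-(a'r)^2/2}
\leq e^{-cI_n(t)}.\qedhere
\]
\end{proof}

This gives the rate in \eqref{eq:PZ}. It also locates the norm of a typical
exceptional polynomial.

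\begin{corollary}
Let \(m\geq2\).
\begin{enumerate}
\item[(a)] If \(0<\beta<3/4\), then for all \(n\geq n_0(m,\beta)\),
\[
\exp\bigl(-Cn^{2-4\beta/3}\bigr)
\leq\gauss\{P:V(P)<(1-n^{-\beta})M(P)\}
\leq\exp\bigl(-cn^{2-4\beta/3}\bigr).
\]
\item[(b)] Let \(Cn^{-3/4}\leq t\leq c\). Conditionally on \(\rho(G)>t\), with
probability at least \(1-e^{-n}\), every point \(x\) of the cube with
\(|G(x)|=M(G)\) satisfies \(|F(x)|\asymp nt^{2/3}\).
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take \(t=n^{-\beta}/(1-n^{-\beta})\). For (b), let \(r=ant^{2/3}\) with
\(a=a(m)\) large. Theorem~\ref{thm:tail} and \eqref{eq:iso} give
\[
\Prob(\dist(G,\Omega)>r)\leq e^{-n}\,\Prob(\rho(G)>t).
\]
The range of \(t\) ensures that \(\sqrt n\leq r\leq c_0n^{m/2}\). If
\(\dist(G,\Omega)\leq r\) and \(\rho(G)>t\), then Proposition~\ref{prop:det}
gives \(|F(x)|\leq Cr\) and \(t<C|F(x)|^{1/2}rn^{-3/2}\). These are the two
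required bounds.
\end{proof}

It also tells us how far the measure can be changed in relative entropy, which
we denote by \(\mathrm{KL}\).

\begin{corollary}
Let \(m\geq2\), and let \(\nu_n\) be probability measures on \(\cP_m(\R^n)\). If
\(\mathrm{KL}(\nu_n\|\gauss)=o(n^2)\), then \(\rho\to0\) in
\(\nu_n\)-probability. The bound \(o(n^2)\) cannot be replaced by \(\kappa n^2\)
for any \(\kappa>0\).
\end{corollary}

\begin{proof}
Fix \(0<t\leq1\). The entropy inequality and Theorem~\ref{thm:tail} give
\[
\nu_n\{\rho>t\}\leq
\frac{\mathrm{KL}(\nu_n\|\gauss)+\log2}{-\log\gauss\{\rho>t\}}\longrightarrow0.
\]
On the other hand, \(\gauss\) conditioned on \(\{\rho>t\}\) has relative entropy
\(-\log\gauss\{\rho>t\}\). For large \(n\) this is at most \(Cn^2t^{4/3}\), which
is at most \(\kappa n^2\) if \(t\) is small.
\end{proof}

For a subspace \(E\), write \(\rho(E)=\sup\{\rho(P):P\in E,\ P\neq0\}\).

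\begin{theorem}\label{thm:sub}
Let \(m\geq2\), and let \(E\) be a random \(N\)-dimensional subspace of
\(\cP_m(\R^n)\), uniformly distributed for the Bombieri inner product. If
\(Cn\leq N\leq cn^m\), then with probability at least \(1-3e^{-\sqrt n}\),
\[
\rho(E)\asymp
\min\left\{\Bigl(\frac N{n^2}\Bigr)^{3/4},\Bigl(\frac N{n^2}\Bigr)^{1/2}\right\}.
\]
For an arbitrary sequence \(1\leq N=N(n)\leq d\), we have \(\rho(E)\to0\) in
probability if and only if \(N=o(n^2)\).
\end{theorem}

\begin{proof}
The right-hand side is \(\psi(\sqrt N/n)\). Realize \(E\) as the span of
\(G_1,\dots,G_N\). The function \(f=\dist(\cdot,\Omega)\) is \(1\)-Lipschitz, and
\(\E f(G)\leq2\) by \eqref{eq:iso}. By Lemma~\ref{lem:sch}, with probability at
least \(1-e^{-N}\), every \(G_a\) with \(|a|=1\) lies within \(C\sqrt N\) of
\(\Omega\). Every element of \(E\) is a multiple of such a \(G_a\), so
Proposition~\ref{prop:det} gives the upper bound.

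For the lower bound, take \(K,X,W\) from Proposition~\ref{prop:low} with
\(r=\sqrt N/4\). Almost surely, \(E\cap X\) has dimension
\(N'=N-\operatorname{codim}X\geq N/2\). Its law is invariant under the orthogonal
group of \(X\). It is therefore distributed as the span of independent vectors
\(Y_1,\dots,Y_{N'}\) with law \(\gamma_X\). Put \(\xi_j=\langle Y_j,W\rangle_B\).
This span contains
\[
\frac1{|\xi|}\sum_j\xi_jY_j=|\xi|\,W+Y',
\]
where \(Y'\) is a standard Gaussian vector in \(X\cap W^\perp\), independent of
\(\xi\). Let \(\zeta\) be a further independent standard Gaussian variable, and
put \(Y=Y'+\zeta W\). Then \(Y\) has law \(\gamma_X\), and the polynomial above
equals \(Y+(|\xi|-\zeta)W\). Outside an event of probability
\(2e^{-\sqrt n}+2e^{-cN}\), we have \(Y\in K\) and \(|\xi|-\zeta\geq r\). In that
case the loss of this polynomial is at least \(c\psi(\sqrt N/n)\).

Uniform random subspaces of different dimensions can be chosen nested, and
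\(\rho(E)\) increases with \(E\). If \(N=o(n^2)\), apply the upper bound in
dimension \(\max\{N,\lceil Cn\rceil\}\). If \(N\geq\kappa n^2\) along a
subsequence, apply the lower bound in dimension
\(\lfloor\min\{\kappa,c\}n^2\rfloor\). This proves the last assertion.
\end{proof}

\begin{theorem}\label{thm:john}
Let \(m\geq2\), and let \(J\) be a standard Gaussian polynomial for the John
ellipsoid of \((\cP_m(\R^n),M)\). There are \(c,C>0\), depending only on \(m\),
such that for all large \(n\),
\[
\Prob\bigl((1+c)V(J)\leq M(J)\leq CV(J)\bigr)\geq1-e^{-cn}.
\]
\end{theorem}

\begin{proof}
The John ellipsoid lies in \(\{M\leq1\}\), so \(M\) and \(V\) are
\(1\)-Lipschitz for the Euclidean norm it defines. For any \(a>0\), both
\(M(J)\) and \(V(J)\) are thus within \(a\sqrt n\) of their means with
probability at least \(1-4e^{-a^2n/2}\). Take \(a\) to be one quarter of the
constant \(c\) in Proposition~\ref{prop:john}. On this event, \(V(J)\), \(M(J)\)
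and \(M(J)-V(J)\) are all of order \(\sqrt n\).
\end{proof}

\end{document}
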